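\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\sf E}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\begin{center}
{\Large {\bf Minimax sample size for the selection problem\\ of the MDR-method}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip1cm

The MDR-method looks for the $r$ discrete factors out of $n$ which best predict a binary response. We determine how many observations are needed to solve this problem with accuracy $\varepsilon$ and probability $1-\delta$ when the factors may be arbitrarily dependent. Let $S$ be the number of cells formed by $r$ factors and let $L=\log(\binom nr/\delta)$. If nothing is assumed about the law of the data, the answer is $\varepsilon^{-2}(L+S/\log(2+S/L))$, up to absolute constants. Suppose next that, for some $r$ factors, adding any $r$ others changes the regression function by at most $\eta$ in the mean. Then the answer is
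$$
L+S^{6/7}L^{1/7}+\frac{S\eta^{1/3}}{\log(2+S\eta^{7/3}/L)},
$$
up to constants depending only on $\varepsilon$, and one rule attains it for all $\eta$. Throughout $\delta\leq 1/8$. The lower bounds are proved for $n\geq 256r$ and for $\varepsilon$ below an absolute constant.

\vskip1cm
\section{Introduction}

In a study of a complex disease one records the health state $Y\in\{-1,1\}$ of each patient and many discrete factors $X_1,\ldots,X_n$, for example genotypes. The aim is to find a few factors which jointly determine the risk. The {\it multifactor dimensionality reduction} (MDR) method of Ritchie et al. \cite{Ritch} estimates by cross-validation the prediction error of every collection of $r$ factors and returns the best one. Bulinski \cite{B,B14} proved strong consistency of these estimates and a central limit theorem for their regularized versions. For further developments see \cite{BR,B24}.

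In \cite{B} the law of the data is fixed and the sample size $N$ grows, so that every cell of positive probability is eventually well filled. But $r$ genotypes form $S=3^r$ cells, and for interactions of high order most of them are empty. Moreover, the choice of factors is justified there by the existence of a {\it significant} collection, given which $Y$ is independent of all other factors. In reality the other factors have a small influence rather than none. Thus two questions remain. How many observations does the selection of factors require? How small must the neglected influence be in order to be harmless?

Minimizing the empirical error needs at most of order $(S+L)/\varepsilon^2$ observations, with $L$ as above. When $Y$ is a deterministic function of $r$ binary factors, Beretta, Harms and Koch \cite{BHK} showed that the optimal order is $(\sqrt{SL}+L)/\varepsilon$ for constant $\delta$. An earlier version of their paper also gave a lower bound $S^{1-o(1)}$ for a related tolerant testing problem. The error of one given collection is essentially an $L_1$ distance, whose estimation needs of order $S/\log S$ observations \cite{VV,JHW}. The exponent $6/7$ was discovered by Canonne, Diakonikolas, Kane and Stewart \cite{CDKS} for testing conditional independence in a $2\times2\times S$ table. For goodness-of-fit testing, the passage from an exact to an approximate null hypothesis was described in \cite{CJKL}. There, at fixed accuracy, the additional cost is linear in the tolerance, up to logarithms.

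The present paper answers both questions under the restrictions listed above. Without assumptions on the law, the best rule saves exactly a factor $\log(2+S/L)$ in the term $S/\varepsilon^2$. With an approximately significant collection the cost follows a cube root law. For instance, if $\varepsilon$ is small and fixed, $L=S^{o(1)}$ and $\eta=S^{-a}$ with $a\geq0$, then the minimax sample size is
$$
S^{\max\{6/7,\;1-a/3\}+o(1)}.
$$
Hence the factors can be selected when almost all cells are empty, but a saving by a power of $S$ is possible only if the neglected influence is polynomially small. It is harmless up to the level $\eta\asymp(L/S)^{3/7}$.

Several known ideas are used. Smoothing a nonsmooth functional and matching moments of priors come from \cite{LNS,CL,WY}. The weights in Lemma 2 are a variant of the smoothed Good--Toulmin weights of \cite{OSW}. Hiding rare strata with three matched moments behind frequent strata is the device of \cite{CDKS}, and divergence bounds for small $\delta$ are used as in \cite{DGKPP}.

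\section{Auxiliary results}

Let $X=(X_1,\ldots,X_n)$ take values in $\{0,\ldots,q\}^n$, $q\geq1$, and let $P$ be the law of $(X,Y)$. Fix $1\leq r\leq n$. A {\it collection} is an $r$-element subset $\alpha$ of $\{1,\ldots,n\}$, and the values of $X_\alpha=(X_i)_{i\in\alpha}$ are its {\it cells}. For $0<\varepsilon<1$ and $0<\delta\leq1/8$ put
$$
S:=(q+1)^r,\qquad L:=\log\Bigl(\binom nr\Big/\delta\Bigr).
$$
The letters $c,C$ denote positive absolute constants which may change from line to line.

As in \cite{B}, the error of a predictor $f$ with values $\pm1$ is $Err(f)=\E|Y-f(X)|\psi(Y)$. All results hold both for the constant penalty $\psi$ and for the penalty of Velez et al. \cite{VWM}, proportional to $1/{\sf P}(Y=y)$ (then $Y$ is assumed nonconstant). We scale $\psi$ so that $\psi(-1)+\psi(1)=2$. Then $\psi(y)=1-\gamma y$, where $\gamma=0$ or $\gamma=\E Y$, respectively, and $Err(f)=\E\psi(Y)-\E f(X)(Y-\gamma)$. Write $\mu_\alpha:=\E(Y|X_\alpha)$ for any set of indices $\alpha$. The best predictor $f^\alpha$ based on $X_\alpha$ has error $\E\psi(Y)-\E|\mu_\alpha-\gamma|$. So the {\it regret} of a collection $\beta$ is
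\begin{equation}\label{regret}
\Delta(\beta):=Err(f^\beta)-\min_\alpha Err(f^\alpha)=\max_\alpha\E|\mu_\alpha-\gamma|-\E|\mu_\beta-\gamma|,
\end{equation}
where $\alpha$ runs over all collections.

A {\it Poisson sample} of mean size $M$ consists of a Poisson$(M)$ number of independent observations with law $P$. It can be taken from $2M$ observations, except on an event of probability at most $e^{-M/3}$. Its parts falling in different cells are independent.

The first two lemmas serve the upper bounds.

\begin{lemma}
Let $K\geq1$, $|\gamma|\leq1$ and $f(x)=\frac12\bigl|(1-\gamma)|z|^2-(1+\gamma)|z'|^2\bigr|$ for $x=(z,z')\in\mathbb{R}^2\times\mathbb{R}^2$. There is a smooth function $F$, depending on $x$ only through $|z|$ and $|z'|$, such that for a standard Gaussian vector $G$ in $\mathbb{R}^4$
$$
|\E F(x+G)-f(x)|\leq C(|x|K^{-1/2}+K^{-1}),\qquad|\nabla F(x)|\leq Ce^K(1+|x|).
$$
\end{lemma}

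{\bf Proof.} Fix a radial probability density $\varphi$ on $\mathbb{R}^4$ whose Fourier transform $\widehat\varphi$ is smooth and supported in the unit ball. Let $\varphi_K(x)=K^2\varphi(\sqrt Kx)$, and let $\mathcal K$ have Fourier transform $\widehat\varphi(s/\sqrt K)e^{|s|^2/2}$. This transform is supported in the ball of radius $\sqrt K$, and its derivatives of order at most 8 are bounded by $CK^4e^{K/2}$. Hence $|\mathcal K(x)|\leq Ce^K(1+|x|)^{-8}$.

Put $F=f*\mathcal K$. This function is invariant under rotations of each plane, and $\E F(x+G)=f*\varphi_K(x)$. Both inequalities now follow from $|f(x+y)-f(x)|\leq2|x||y|+|y|^2$. $\square$

\vskip0.2cm
For $K\geq1$ define
$$
h(j):=1-\frac{(-K)^jj!}{(2j+1)!},\qquad w(\lambda):=1-e^{-\lambda}\,\frac{\sin\sqrt{K\lambda}}{\sqrt{K\lambda}}.
$$
Then $h(0)=0$, and $w(\lambda)$ is the mean of $h$ under the Poisson$(\lambda)$ law. Since $(2j+1)\binom{2j}j\geq4^j$ and $|\sin x|/x\leq1-\frac17\min\{1,x^2\}$ for $x>0$, one has
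\begin{equation}\label{hw}
|h(j)-1|\leq e^K4^{-j},\qquad\tfrac17\min\{1,K\lambda\}\leq w(\lambda)\leq2.
\end{equation}
Take a Poisson sample of mean size $M$, a collection $\alpha$ and a function $g(x,y)$. For a cell $u$ let $p_u$ be its probability, $n_u$ the number of observations in it, and $\overline g_u$ the average of $g$ over them. If $n_u=0$ the value of $\overline g_u$ is immaterial. For $x_\alpha=u$ set
$$
\widehat{\mathcal E}_\alpha g(x):=h(n_u)\overline g_u,\qquad\mathcal E_\alpha g(x):=w(Mp_u)\,\E(g(X,Y)|X_\alpha=u).
$$
Below $\langle\cdot,\cdot\rangle$ is the scalar product in $L^2(P)$ and $\|\cdot\|$ is the supremum norm. The operator $\mathcal E_\alpha$ is self-adjoint, $\|\mathcal E_\alpha g\|\leq2\|g\|$ and $\|\widehat{\mathcal E}_\alpha g\|\leq2e^K\|g\|$.

\begin{lemma}
For non-random $f$ and $g$, with probability at least $1-2e^{-4L}$,
$$
|\langle f,\widehat{\mathcal E}_\alpha g-\mathcal E_\alpha g\rangle|\leq Ce^K\|f\|\|g\|\sqrt{L/M}.
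$$
\end{lemma}

{\bf Proof.} Let $\|f\|=\|g\|=1$. The scalar product equals $\sum_uc_u(Z_u-\E Z_u)$, where $|c_u|\leq p_u$ and the variables $Z_u=h(n_u)\overline g_u$ are independent. Put $\lambda=Mp_u$ and $g_u=\E(g|X_\alpha=u)$. By \eqref{hw},
$$
|Z_u-g_u|\leq e^K4^{-n_u}+|\overline g_u-g_u|\leq3e^K.
$$
We claim that ${\sf P}(|Z_u-g_u|>3e^Ks)\leq3e^{-\lambda s^2/8}$ for $s>0$. Only the range $\lambda^{-1/2}\leq s\leq1$ needs a proof. There ${\sf P}(n_u<\lambda/2)\leq e^{-\lambda s^2/8}$. Given any value $n_u\geq\lambda/2$, we have $4^{-n_u}\leq\lambda^{-1/2}\leq s$, and $|\overline g_u-g_u|>2s$ has probability at most $2e^{-\lambda s^2}$ by the Hoeffding inequality. This proves the claim.

Thus $Z_u-\E Z_u$ is sub-Gaussian with variance parameter $Ce^{2K}/(Mp_u)$, and the sum is sub-Gaussian with parameter $Ce^{2K}/M$. $\square$

\vskip0.2cm
The next two lemmas serve the lower bounds.

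\begin{lemma}
Let $4\leq d\leq K$ be integers, $\Lambda>0$, $0<\rho\leq1/2$, $t_0=\Lambda/K^2$ and $t=\rho d^2t_0/14$. There is a signed measure $\omega$ on $[t_0,\Lambda]$ such that
$$
\int\lambda^j\,d\omega=t^j\quad(d\leq j\leq K),\qquad\int\lambda\,d|\omega|\leq16t\rho^{d-1}.
$$
\end{lemma}

{\bf Proof.} Let $p(\lambda)=\sum_{j=d-1}^{K-1}a_j\lambda^j$ and $|p|\leq1$ on $[t_0,\Lambda]$. Outside an interval the Chebyshev polynomial $T_K$ has the fastest growth, so on $[0,\Lambda]$
$$
|p|\leq T_K\Bigl(\frac{\Lambda+t_0}{\Lambda-t_0}\Bigr)\leq\Bigl(\frac{K+1}{K-1}\Bigr)^K\leq8.
$$
By V.~Markov's inequality, a polynomial of degree at most $K$ bounded by 1 on $[-1,1]$ has $j$-th derivative bounded there by $K^{2j}/(2j-1)!!$ (see \cite{Riv} for both facts). Therefore
$$
|a_j|\leq8\frac{(4/t_0)^j}{(2j)!}\leq8\Bigl(\frac{e^2}{t_0j^2}\Bigr)^j.
$$
As $j\geq3d/4$, this gives $|a_j|t^j\leq8\rho^j$ and $|p(t)|\leq16\rho^{d-1}$. By the Hahn--Banach and Riesz theorems the functional $p\mapsto p(t)$ is represented by a signed measure $\omega'$ on $[t_0,\Lambda]$ of total variation at most $16\rho^{d-1}$. Take $d\omega=t\lambda^{-1}d\omega'$. $\square$

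\vskip0.2cm
A {\it table} is a probability law $\tau(s,y)=\frac14(1+as+by+\zeta sy)$ on $\{-1,1\}^2$ with $|b|<1$. It is determined by $b$ and by its {\it channel}, the conditional law of $s$ given $y$. A channel is {\it neutral} if it does not depend on $y$. Put $V(\tau):=\E_\tau|\E_\tau(y|s)|=\max\{|b|,|\zeta|\}$.

A {\it prior} is a law ${\sf M}$ of a pair $(\lambda,\tau)$, where $\lambda\geq0$. It generates a random list of Poisson$(\lambda)$ independent draws from $\tau$. Let $\J$ denote the sum of the two Kullback--Leibler divergences between two laws. For priors, $\J({\sf M}_0,{\sf M}_1)$ refers to the laws $p_0,p_1$ of their lists. Thus
\begin{equation}\label{Jchi}
\J({\sf M}_0,{\sf M}_1)\leq\sum_z\frac{(p_1(z)-p_0(z))^2}{\min\{p_0(z),p_1(z)\}}.
\end{equation}
We write ${\sf D}_x$ for the unit mass at $x$.

\begin{lemma}
Let $\Lambda\geq1$ and $4\leq d\leq K:=30\Lambda$ be integers, and let $0\leq\vartheta\leq1$. Let $\Pi_0,\Pi_1,R$ be laws on tables with $\Pi_0\leq5R$ and $\vartheta\Pi_1\leq8R$. Assume that $\Pi_0$ and $\Pi_1$ give $(a,b,\zeta)$ the same moments of orders less than $d$, and that $R$ gives mass at least $1/5$ to tables with all entries at least $1/8$. If $\vartheta>0$, put
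$$
t=\vartheta^{1/3}d^2\Lambda/(112K^2).
$$
If $\vartheta=0$, let $\Lambda=1$ and let $t\in(0,1]$ be arbitrary. Then there are a law $\nu$ on $[0,\Lambda]$ with mean at most $t$ and a signed measure $\omega$ with $\int\lambda\,d|\omega|\leq t/32$ such that
$$
{\sf M}_0=\nu\otimes R,\qquad{\sf M}_1={\sf M}_0+\tfrac1{10}({\sf D}_t-\omega)\otimes(\Pi_1-\Pi_0)
$$
are priors and ${\sf M}_1\geq\frac1{10}{\sf D}_t\otimes\Pi_1$. Moreover, $\J({\sf M}_0,{\sf M}_1)$ is at most $C\vartheta^{7/3}e^{-\Lambda}$ if $\vartheta>0$, and at most $Ct^7$ if $\vartheta=0$.
\end{lemma}

{\bf Proof.} For $\vartheta>0$ take $\omega$ from Lemma 3 with $\rho=\vartheta^{1/3}/8$, and put $\nu_1=|\omega|/\vartheta$. Then $\int\lambda\,d\nu_1\leq16\cdot8^{1-d}t\leq t/32$, and the mass of $\nu_1$ is at most $16\cdot8^{1-d}t/t_0<1/4$. For $\vartheta=0$ put $\omega=\nu_1=0$. In both cases $t\leq\Lambda$. Let $\nu$ be $\frac12{\sf D}_t+\nu_1+\frac t{4\Lambda}{\sf D}_\Lambda$, completed to a probability law by an atom at 0.

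The negative terms in ${\sf M}_1$ satisfy
$$
\tfrac1{10}{\sf D}_t\otimes\Pi_0\leq\tfrac12{\sf D}_t\otimes R,\qquad\tfrac1{10}(\omega^+\otimes\Pi_1+\omega^-\otimes\Pi_0)\leq\nu_1\otimes R.
$$
So ${\sf M}_1$ is a prior with the stated minorant, and both priors dominate $\frac t{4\Lambda}{\sf D}_\Lambda\otimes R$. For a list $z$ of length $l$ it follows that
$$
\min\{p_0(z),p_1(z)\}\geq\frac t{20\Lambda}\,e^{-\Lambda}\frac{(\Lambda/8)^l}{l!}.
$$
Further,
$$
p_1(z)-p_0(z)=\frac{\sigma_l}{10}\int\tau^{\otimes l}(z)\,d(\Pi_1-\Pi_0),\qquad\sigma_l:=\int e^{-\lambda}\frac{\lambda^l}{l!}\,d({\sf D}_t-\omega).
$$
The integral over tables vanishes for $l<d$. For any $l$ the sum of its squares over lists of length $l$ is at most 2.

Put $I=\int\lambda^4d({\sf D}_t+|\omega|)$. For all $j\geq d$,
$$
\Bigl|\int\lambda^jd({\sf D}_t-\omega)\Bigr|\leq CI\Lambda^{j-4}2^{j-K},
$$
because the left side vanishes for $j\leq K$ if $\vartheta>0$, while $K=30$ if $\vartheta=0$. Expanding $e^{-\lambda}$ we obtain $|\sigma_l|\leq CI\Lambda^{-4}2^{-K}e^{2\Lambda}(2\Lambda)^l/l!$ for $l\geq d$. By \eqref{Jchi},
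$$
\J({\sf M}_0,{\sf M}_1)\leq\frac{CI^2}{t\Lambda^7}\,4^{-K}e^{37\Lambda}\leq\frac{CI^2}{t\Lambda^7}\,e^{-\Lambda}.
$$
If $\vartheta=0$, then $I=t^4$. If $\vartheta>0$, then $t\leq\vartheta^{1/3}\Lambda$ and $I\leq2\Lambda^3\vartheta t$. Both bounds follow. $\square$

\section{Main results and proofs}

A {\it rule} assigns a collection $\widehat\alpha$ to $N$ i.i.d. observations, possibly with additional randomization. It may depend on $n,r,q,\varepsilon,\delta$ and on the choice of penalty. It {\it succeeds} at $P$ if ${\sf P}(\Delta(\widehat\alpha)>\varepsilon)\leq\delta$. We begin with arbitrary laws. Set
$$
\Psi_*:=L+\frac S{\log(2+S/L)}.
$$

\begin{theorem}
There is an absolute constant $C_1$ such that, for $N\geq C_1\varepsilon^{-2}\Psi_*$, some rule succeeds at every law $P$.
\end{theorem}

{\bf Proof.} Let $M=\lfloor N/3\rfloor$ and $K=1+\frac18\log(1+S/L)$. For large $C_1$ we have $M\geq L$ and $KM\geq S$. Let $\widehat\gamma$ be 0 for the constant penalty and the mean of $M$ responses otherwise. Then $|\widehat\gamma-\gamma|\leq C\sqrt{L/M}$ with probability at least $1-2e^{-4L}$. We condition on $\widehat\gamma$ and use it in place of $\gamma$ in Lemma 1.

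From the other observations take a Poisson sample of mean size $M$. Fix $\alpha$. The number $n_u^\pm$ of observations with $X_\alpha=u$, $Y=\pm1$ is Poisson with mean $\lambda_u^\pm=M{\sf P}(X_\alpha=u,Y=\pm1)$. Choose $x_u=(z_u,z'_u)$ with $|z_u|^2=2\lambda_u^+$ and $|z'_u|^2=2\lambda_u^-$. Then
$$
\sum_u|x_u|^2=2M,\qquad\sum_uf(x_u)=M\,\E|\mu_\alpha-\widehat\gamma|.
$$
For every cell generate independent chi-square variables with $2+2n_u^+$ and $2+2n_u^-$ degrees of freedom. Substitute them for $|z|^2$ and $|z'|^2$ in $F$, and let $\Phi_\alpha$ be the sum of the $S$ values obtained. The noncentral chi-square law is a Poisson mixture of central ones. Hence $\Phi_\alpha$ has the law of $\Phi(G)=\sum_uF(x_u+G_u)$, where $G=(G_u)$ is standard Gaussian in $\mathbb{R}^{4S}$.

By Lemma 1 and the Cauchy--Schwarz inequality,
$$
\Bigl|\E\Phi-\sum_uf(x_u)\Bigr|\leq C\sqrt{MS/K},\qquad|\nabla\Phi(G)|^2\leq Ce^{2K}(S+M+|G|^2).
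$$
The Maurey--Pisier inequality \cite{Pis} states that $\E e^{s(\Phi-\E\Phi)}\leq\E e^{\pi^2s^2|\nabla\Phi|^2/8}$. For $|s|\leq ce^{-K}$ the right side is at most $\exp\{Cs^2e^{2K}(S+M)\}$. Therefore $|\Phi-\E\Phi|\leq Ce^K(\sqrt{(S+M)L}+L)$ with probability at least $1-2e^{-4L}$.

Now take the union bound over $\alpha$. With probability at least $1-\delta$,
$$
\max_\alpha\bigl|\Phi_\alpha/M-\E|\mu_\alpha-\gamma|\bigr|\leq C\sqrt{\frac S{KM}}+Ce^{2K}\sqrt{\frac LM}\leq C\sqrt{\frac{\Psi_*}M}\leq\frac\varepsilon2.
$$
Here we used $e^{4K}L=e^4\sqrt{L(L+S)}\leq C\Psi_*$. By \eqref{regret}, the rule which maximizes $\Phi_\alpha$ succeeds. $\square$

\vskip0.2cm
A collection $\alpha$ is significant in the sense of \cite{B} if $\mu_\alpha=\E(Y|X)$. We measure the departure from this assumption by
$$
\eta(P):=\min_\alpha\max_\beta\E|\mu_{\alpha\cup\beta}-\mu_\alpha|\in[0,1],
$$
where $\alpha$ and $\beta$ are collections. It is zero if a significant collection exists. It can be small even when very many weak factors have a large joint effect. Set
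$$
\Psi(\eta):=L+S^{6/7}L^{1/7}+\frac{S\eta^{1/3}}{\log(2+S\eta^{7/3}/L)},\qquad0\leq\eta\leq1.
$$

\begin{theorem}
For each $\varepsilon$ there is a constant $C_2=C_2(\varepsilon)$ with the following property. There is a rule, not depending on $\eta$, which succeeds at $P$ whenever $\eta(P)\leq\eta$ and $N\geq C_2\Psi(\eta)$.
\end{theorem}

{\bf Proof.} If $N\geq C_1\varepsilon^{-2}\Psi_*$, use the rule of Theorem 1. For large $C_2$ this covers the case $L>S$. So assume that $L\leq S$ and $N<C_1\varepsilon^{-2}\Psi_*$. Put
$$
M=\lfloor N/7\rfloor,\qquad x=M/(S^{6/7}L^{1/7}),\qquad K=\max\{1,\log x\},\qquad\kappa=KM/S.
$$
The upper bound on $N$ gives $M\leq C\varepsilon^{-2}S/\log(2+S/L)$ and $x\leq C\varepsilon^{-2}(S/L)^{1/7}$. Hence $\kappa$ is bounded by a constant depending only on $\varepsilon$ and not on $C_2$.

Let $v=(S\eta^{7/3}/L)^{1/7}$. The lower bound on $N$ gives $x\geq cC_2(1+v/\log(2+v))$. For large $C_2$ this implies $x\geq\max\{e,\sqrt{2+v}\}$, and so $x\log x\geq cC_2v$. Since $\sqrt{L/M}=x^{-7/2}(M/S)^3$, we get
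\begin{equation}\label{small}
\eta\leq CC_2^{-3}\kappa^3,\qquad e^{3K}\sqrt{L/M}\leq x^{-1/2}\kappa^3\leq CC_2^{-1/2}\kappa^3.
\end{equation}
In particular we may assume that $\eta\leq\varepsilon/4$.

The rule does not estimate the errors. It asks whether a collection $\alpha$ explains differences between responses inside the cells of a collection $\beta$. Take three independent Poisson samples of mean size $M$, marked by superscripts, and a fourth sample of size $M$. Write $Y$ also for the function $(x,y)\mapsto y$. Put $g_1=\widehat{\mathcal E}^{(1)}_\alpha Y$ and $g_2=\widehat{\mathcal E}^{(2)}_\alpha1$. Let $T(\alpha,\beta)$ be the average over the fourth sample of
$$
g_1\cdot\bigl(Y\,\widehat{\mathcal E}^{(3)}_\beta g_2-\widehat{\mathcal E}^{(3)}_\beta(Yg_2)\bigr).
$$
The rule returns a collection $\beta$ minimizing $\max_\alpha T(\alpha,\beta)$.

We remove the samples one at a time, conditioning on those with smaller numbers. The Hoeffding inequality replaces the average by the integral with respect to $P$. Two applications of Lemma 2 replace $\widehat{\mathcal E}^{(3)}_\beta$ by $\mathcal E_\beta$. By self-adjointness the result is $\langle\mathcal E_\beta(Yg_1)-Y\mathcal E_\beta g_1,\,g_2\rangle$. Lemma 2 replaces $g_2$ by $w_\alpha:=\mathcal E_\alpha1$, which gives $\langle Y\mathcal E_\beta w_\alpha-\mathcal E_\beta(Yw_\alpha),\,g_1\rangle$. Once more, it replaces $g_1$ by $w_\alpha\mu_\alpha$. Thus, with probability at least $1-10\binom nr^2e^{-4L}-3e^{-M/3}\geq1-\delta$,
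\begin{equation}\label{dev}
\max_{\alpha,\beta}|T(\alpha,\beta)-\Theta(\alpha,\beta)|\leq Ce^{3K}\sqrt{L/M},
\end{equation}
where
$$
\Theta(\alpha,\beta)=\E\,w_\beta w_\alpha w'_\alpha\mu_\alpha(Y-Y')=\E\,w_\beta w_\alpha w'_\alpha\mu_\alpha(\mu_{\alpha\cup\beta}-\mu'_{\alpha\cup\beta}).
$$
Here $(X,Y)$ and $(X',Y')$ both have law $P$, satisfy $X_\beta=X'_\beta$ and are conditionally independent given this value. A prime means evaluation at $X'$.

Let $\alpha^*$ attain the minimum defining $\eta(P)$. If $\beta=\alpha^*$, then $\mu_{\alpha^*}=\mu'_{\alpha^*}$. The weights are at most 2, so
\begin{equation}\label{null}
\Theta(\alpha,\alpha^*)\leq16\eta\quad\mbox{for every }\alpha.
\end{equation}
Now take $\alpha=\alpha^*$ and any $\beta$ with $\Delta(\beta)>\varepsilon$. Replacing $\mu_{\alpha\cup\beta}$ by $\mu_\alpha$ and using the symmetry of $X$ and $X'$, we find
\begin{equation}\label{alt}
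\Theta(\alpha,\beta)\geq\tfrac12\E\,w_\beta w_\alpha w'_\alpha(\mu_\alpha-\mu'_\alpha)^2-16\eta.
\end{equation}
By the Jensen inequality, every collection $\alpha_1$ satisfies
$$
\E|\mu_{\alpha_1}-\gamma|\leq\E|\mu_{\alpha\cup\alpha_1}-\gamma|\leq\E|\mu_\alpha-\gamma|+\eta,
$$
and also $\E|\mu_\beta-\E(\mu_\alpha|X_\beta)|\leq\eta$. Hence $\Delta(\beta)\leq2\eta+\E|\mu_\alpha-\mu'_\alpha|$, and therefore $\E|\mu_\alpha-\mu'_\alpha|\geq\varepsilon/2$.

Let $\Omega_0$ be the event that each of the three cells $X_\alpha$, $X'_\alpha$, $X_\beta$ has probability at least $\varepsilon/(24S)$. Its complement has probability at most $\varepsilon/8$. So $\E|\mu_\alpha-\mu'_\alpha|\mathbb{I}\{\Omega_0\}\geq\varepsilon/4$. By \eqref{hw} and the boundedness of $\kappa$, on $\Omega_0$ each weight is at least $\kappa$ times a positive constant depending only on $\varepsilon$. Then \eqref{alt} yields
$$
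\Theta(\alpha^*,\beta)\geq c(\varepsilon)\kappa^3-16\eta,\qquad c(\varepsilon)>0.
$$
Combine this with \eqref{small} -- \eqref{null}. For large $C_2$, on the event \eqref{dev}, we have $T(\alpha^*,\beta)>\max_\alpha T(\alpha,\alpha^*)$. So no such $\beta$ is returned. $\square$

\vskip0.2cm
Both theorems are sharp. Let $N^*(\eta)$ be the least $N$ for which some rule succeeds at all $P$ with $\eta(P)\leq\eta$. This rule is allowed to know $\eta$. The value $N^*(1)$ corresponds to arbitrary laws.

\begin{theorem}
There are absolute constants $c,\varepsilon_0>0$ such that, for $n\geq256r$, $\varepsilon\leq\varepsilon_0$, $\delta\leq1/8$ and $0\leq\eta\leq1$,
$$
N^*(1)\geq c\,\varepsilon^{-2}\Psi_*,\qquad N^*(\eta)\geq c\,\Psi(\eta).
$$
\end{theorem}

{\bf Proof.} {\it Step 1. The design.} Put $k=\lceil r/2\rceil$ and $m=\lfloor n/r\rfloor\geq256$. Arrange $rm$ factors in $r$ groups of size $m$ and let the remaining factors be zero. For $\theta\in\{1,\ldots,m\}^k$ call factor number $\theta_j$ of group $j\leq k$ {\it distinguished}. Let $\alpha_\theta$ consist of the distinguished factors and the first factor of each other group.

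Given a rule, let $A_\theta$ be the event that its output contains at least $k/2$ distinguished factors. Let ${\sf Q}_0$ and ${\sf Q}_\theta$ be any laws of the data. We claim that
\begin{equation}\label{fano}
\min_\theta{\sf Q}_\theta(A_\theta)\geq1-2\delta\quad\Longrightarrow\quad\max_\theta\J({\sf Q}_0,{\sf Q}_\theta)\geq L/32.
\end{equation}
Indeed, for uniform $\theta$ the number of distinguished factors in a fixed collection is a sum of independent indicators with mean at most $2k/m$. It reaches $k/2$ with probability at most $(4e/m)^{k/2}\leq m^{-k/4}$. So $\pi_0:={\sf Q}_0(A_\theta)\leq m^{-k/4}\leq1/4$ for some $\theta$. With $\pi_1={\sf Q}_\theta(A_\theta)\geq3/4$, the data processing inequality gives
$$
\J({\sf Q}_0,{\sf Q}_\theta)\geq(\pi_1-\pi_0)\log\frac{\pi_1(1-\pi_0)}{\pi_0(1-\pi_1)}\geq\frac12\log\frac{9m^{k/4}}{32\delta}\geq\frac L{32},
$$
since $\binom nr\leq m^{4k}$ and $9/(32\delta)\geq\delta^{-1/3}$.

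A {\it stratum of type} $j\leq k$ is a pair $\{u^{-1},u^{1}\}$ of points of $\{0,\ldots,q\}^r$ differing only in coordinate $j$. There are at least $S/6$ disjoint strata, equally many of each type. To see this, divide at least half of the $(q+1)^{r-k}\geq k$ values of the last $r-k$ coordinates equally among the types. For a value assigned to type $j$, pair the points with these last coordinates along direction $j$. This gives $(q+1)^{k-1}\lfloor(q+1)/2\rfloor$ pairs per value.

An observation from a stratum of type $j$ is specified by a response $Y$ and signs $s_1,\ldots,s_m$. Factor $i$ of group $l$ equals the $l$-th coordinate of $u^{s_i}$. Only group $j$ depends on the signs. The vector $X_{\alpha_\theta}$ carries exactly the stratum and the sign $s_{\theta_j}$.

\vskip0.2cm
{\it Step 2. The term $L/\varepsilon^2$.} Choose the stratum uniformly. Let $(s_{\theta_j},Y)$ have the table $(a,b,\zeta)=(0,0,2\varepsilon)$, and let the other signs be independent and symmetric. Then $\alpha_\theta$ is significant and $\E Y=0$. A collection with fewer than $k/2$ distinguished factors has regret greater than $\varepsilon$. Let ${\sf Q}_\theta$ be the law of $N$ observations and ${\sf Q}_0$ the same law with $\zeta=0$. Then $\J({\sf Q}_0,{\sf Q}_\theta)\leq8N\varepsilon^2$, and \eqref{fano} yields
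\begin{equation}\label{easy}
N^*(0)\geq L/(256\varepsilon^2).
\end{equation}
This proves the theorem if $S/L$ is bounded. From now on $S/L\geq z_0$, where $z_0$ is a large absolute constant.

\vskip0.2cm
{\it Step 3. Reduction to two priors.} Let ${\sf M}_0,{\sf M}_1$ be priors. Suppose that under ${\sf M}_0$ the channel is independent of $(\lambda,b)$, and call its law $\Gamma$. Draw $(\lambda,\tau)$ from ${\sf M}_1$. Let $\tau'$ be the table with the same $b$ and an independent channel from $\Gamma$. For numbers $t,H>0$ and a small absolute constant $c_0$ consider the following conditions.
\begin{itemize}
\item[(A)] $\E\lambda\leq t$, $\E\lambda b=0$ and $D:=\E\lambda(V(\tau)-V(\tau'))\geq40\varepsilon t$.
\item[(B)] $\lambda$ lies in an interval of length $H$, both $\lambda V(\tau)$ and $\lambda V(\tau')$ are at most $H$, and $L\leq c_0S\min\{1,t,(\varepsilon t/H)^2\}$.
\item[(C)] $S\J({\sf M}_0,{\sf M}_1)<L/32$.
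\item[(D)] $\Gamma$ gives mass at most $\vartheta$ to non-neutral channels. If $\vartheta>0$, then also $\lambda\leq H$ and $L\leq c_0St\vartheta/H$.
\end{itemize}
We show that (A) -- (C) imply $N^*(1)\geq St/12$, and that (A) -- (D) imply $N^*(\vartheta)\geq St/12$.

Reserve the origin and the $r$ unit vectors of $\{0,\ldots,q\}^r$. Remove $r+1$ strata of each type, including all that contain a reserved point. By (B) the number $S\geq2^r$ is large, so $J\geq S/12$ strata remain. In an observation from a reserved point, all factors of group $l$ equal its $l$-th coordinate. The origin has weight $4Jt$ and response $1$. Each unit vector has weight $4Jt/r$ and response $-1$. These points will penalize collections which omit a whole group.

Independently for each stratum $g$, of type $j$ say, draw $(\lambda_g,\tau_g)$ from ${\sf M}_1$. Draw also, independently, a channel from $\Gamma$ for every $i\neq\theta_j$. The stratum has weight $\lambda_g$. In it $(s_{\theta_j},Y)$ has law $\tau_g$, and the other signs are generated from $Y$ independently through their channels. Dividing the weights by their sum $Z=8Jt+\sum_g\lambda_g$ we obtain a random law $P$.

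Let ${\sf Q}_\theta$ be the law of a Poisson sample of mean size $Z$ from $P$, averaged over the construction. Let ${\sf Q}_0$ be defined likewise with ${\sf M}_0$. It does not depend on $\theta$, since all $m$ channels in a stratum are then i.i.d. and independent of $(\lambda,b)$. Under both laws different strata give independent data. Given the list of pairs $(s_{\theta_j},Y)$ in a stratum, the other signs have the same conditional law under ${\sf Q}_0$ and ${\sf Q}_\theta$. Hence by (C)
\begin{equation}\label{close}
\J({\sf Q}_0,{\sf Q}_\theta)\leq J\J({\sf M}_0,{\sf M}_1)<L/32.
\end{equation}

Let $\beta$ contain fewer than $k/2$ distinguished factors and omit $r_0$ groups. At most $2r_0$ groups do not have exactly one factor in $\beta$. For a stratum $g$ of type $j$ define $V_g$ as follows. If $\beta$ has exactly one factor $i$ in group $j$, then $V_g$ is the value of $V$ at the table of $(s_i,Y)$ in $g$. Otherwise $V_g=1$.

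Revealing the stratum of an observation, or the fact that it comes from the reserved set, can only increase $\E|\mu_\beta|$. On the reserved set $\beta$ confuses $r_0$ unit vectors with the origin. Consequently
$$
Z(\E|\mu_{\alpha_\theta}|-\E|\mu_\beta|)\geq\Sigma_\beta:=\frac{8r_0Jt}r+\sum_g\lambda_g(V(\tau_g)-V_g).
$$
Since $D\leq t$ and $k\geq r/2$, the mean of $\Sigma_\beta$ over the construction is at least
$$
\frac{8r_0Jt}r+\frac Jk\Bigl(\Bigl(\frac k2-2r_0\Bigr)D-2r_0t\Bigr)\geq\frac{JD}2\geq20\varepsilon Jt.
$$
By (A), (B) and the Hoeffding inequality, each of the relations
$$
\Sigma_\beta\geq19\varepsilon Jt,\qquad Z\leq10Jt,\qquad Z|\E Y|=\Bigl|\sum_g\lambda_gb_g\Bigr|\leq\varepsilon Jt
$$
fails with probability at most $2\exp\{-J\varepsilon^2t^2/(2H^2)\}$. For small $c_0$ they hold for all such $\beta$ with probability at least $1-\delta/3$. Then, for either penalty,
$$
\Delta(\beta)\geq\E|\mu_{\alpha_\theta}|-\E|\mu_\beta|-2|\gamma|\geq17\varepsilon/10.
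$$

Assume for a moment (D) as well, and let $\beta$ be any collection. Call a stratum of type $j$ exceptional for $\beta$ if some non-distinguished factor of $\beta$ in group $j$ has a non-neutral channel there. The total weight of these strata has mean at most $t\vartheta rJ/k\leq2\vartheta Jt$. By the Chernoff bound it exceeds $4\vartheta Jt$ with probability at most $\exp\{-2\vartheta Jt/(3H)\}$, and it is zero if $\vartheta=0$. Outside these strata $\mu_{\alpha_\theta\cup\beta}=\mu_{\alpha_\theta}$. As $Z\geq8Jt$, the union bound over $\beta$ gives $\eta(P)\leq\vartheta$ with probability at least $1-\delta/3$.

Suppose that a rule with $N\leq Jt$ succeeds on the class in question. Apply it to the first $N$ observations of the Poisson sample, with an arbitrary output if there are fewer. The latter has probability at most $e^{-Jt}\leq\delta/3$. Then ${\sf Q}_\theta(A_\theta)\geq1-2\delta$ for all $\theta$, so \eqref{fano} contradicts \eqref{close}. This proves the reduction.

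\vskip0.2cm
{\it Step 4. Arbitrary laws.} We use the dual form of Bernstein's theorem on approximation of $|x|$, see \cite{CL}. For each $d\geq1$ there are laws $\chi_0^d,\chi_1^d$ on $[-1,1]$ with equal moments of orders up to $d$ and $\int|x|\,d(\chi_1^d-\chi_0^d)\geq c_1/d$, where $c_1>0$ is absolute. Put
$$
d=\lfloor c_1/(500\varepsilon)\rfloor,\qquad\Lambda=\lceil2\log(S/L)\rceil,\qquad K=30\Lambda.
$$
For small $\varepsilon_0$ we have $d\geq4$. In this step all tables have $a=b=0$, and $\tau_0$ is the uniform table. The two priors will have the same law of $\lambda$, so $(\lambda,\tau')$ will have law ${\sf M}_0$.

If $d\leq K$, let $\zeta$ have law $\chi_i^d$ under $\Pi_i$. Apply Lemma 4 with $\vartheta=1$ and $R=(\Pi_0+\Pi_1+{\sf D}_{\tau_0})/3$. Then $D\geq\frac{31}{320}tc_1/d\geq40\varepsilon t$ and $\J\leq Ce^{-\Lambda}$. Take $H=\Lambda$.

If $d>K$, let $\zeta d/K$ have law $\chi_i^K$ under $\Pi_i$. Put $t=\Lambda d^2/K^2$, $H=tK/d$ and ${\sf M}_i={\sf D}_t\otimes\frac12(\Pi_i+{\sf D}_{\tau_0})$. Then $D\geq tc_1/(2d)\geq40\varepsilon t$. If $p^\zeta$ is the law of the list for a fixed $\zeta$, then $\sum_zp^\zeta(z)p^{\zeta'}(z)/p^0(z)=e^{t\zeta\zeta'}$. Both mixtures dominate $p^0/2$, so \eqref{Jchi} gives
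$$
\J\leq\frac12\sum_{j\geq0}\frac{t^j}{j!}\Bigl(\int\zeta^jd(\Pi_1-\Pi_0)\Bigr)^2\leq2\sum_{j>K}\frac{\Lambda^j}{j!}\leq e^{-\Lambda}.
$$

In both cases $t\geq c/(\varepsilon^2\Lambda)$ and $\min\{1,t,(\varepsilon t/H)^2\}\geq c\Lambda^{-4}$. Thus (A) -- (C) hold for large $z_0$, and $N^*(1)\geq cS/(\varepsilon^2\Lambda)$. Together with \eqref{easy} this is the first assertion.

\vskip0.2cm
{\it Step 5. Laws with $\eta(P)\leq\eta$.} We may require $\varepsilon_0\leq1/20000$, and by monotonicity it suffices to treat $\varepsilon=1/20000$. Let $\xi_1,\xi_2$ be independent symmetric signs and put
$$
(a,b,\zeta)=(B\xi_1/4,\;B\xi_2/4,\;\xi_1\xi_2/16).
$$
Under $\Pi_0$ let $B=1$. Under $\Pi_1$ let $B$ be independent of the signs and equal to $0$ or $\sqrt2$ with equal probabilities. The only nonconstant monomials of degree at most 3 with nonzero mean are $a^2,b^2,\zeta^2$ and $ab\zeta$. Their means agree because $\E B^2=1$. The four tables of $\Pi_0$ have neutral channels and entries at least $9/64$.

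Let $\Gamma_0$ be uniform on the two channels of $\Pi_0$, and $\Gamma_1$ uniform on the at most six channels of $\Pi_1$. For $0\leq\vartheta\leq1/1000$ put $\Gamma=(1-\vartheta)\Gamma_0+\vartheta\Gamma_1$. Under $R$ let $b$ be uniform on $\{0,\pm1/4,\pm\sqrt2/4\}$, and let the channel be independent of $b$ with law $\Gamma$. Then $\Pi_0\leq5R$ and $\vartheta\Pi_1\leq8R$, so Lemma 4 applies with $d=4$.

The mean of $b$ is zero under $R$, $\Pi_0$ and $\Pi_1$. Always $V(\tau)\geq|b|$, and the difference is $1/16$ when $B=0$. Also $V(\tau')=|b|$ when the new channel is neutral. Hence $D\geq t/320-\vartheta t\geq40\varepsilon t$, and (A) holds.

First take $\vartheta=0$, $\Lambda=H=1$ and $t=c_2(L/S)^{1/7}$. Choose the absolute constant $c_2\leq1$ so small that (C) holds. Condition (D) is trivial, and (B) holds for large $z_0$. Therefore
\begin{equation}\label{six}
N^*(0)\geq cS^{6/7}L^{1/7}.
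\end{equation}

Finally let $z=S\eta^{7/3}/L$. The last term of $\Psi(\eta)$ equals $S^{6/7}L^{1/7}z^{1/7}/\log(2+z)$, so for $z<z_0$ it is covered by \eqref{six}. For $z\geq z_0$ take $\vartheta=\eta/1000$ and $\Lambda=H=\lceil2\log z\rceil$. Then $t$ is a constant multiple of $\eta^{1/3}/\Lambda$, and
$$
S\min\{1,t,(\varepsilon t/H)^2,t\vartheta/H\}\geq cS\eta^{4/3}\Lambda^{-4}\geq czL\Lambda^{-4},\qquad S\J\leq CL/z.
$$
So (B) -- (D) hold for large $z_0$, and $N^*(\eta)\geq cS\eta^{1/3}/\log z$. With \eqref{easy} and \eqref{six} this gives the second assertion. $\square$

\vskip0.2cm
{\bf Remark 1.} One may instead measure the neglected influence by $\overline\eta(P)=\min_\alpha\E|\E(Y|X)-\mu_\alpha|$. Since $\eta(P)\leq\overline\eta(P)$, Theorem 2 remains true. The laws behind \eqref{easy} and \eqref{six} have $\overline\eta(P)=0$. In the last construction use only $256r$ nonconstant factors. They are covered by 256 collections, so the bound on exceptional strata gives $\overline\eta(P)\leq256\vartheta\leq\eta$. Thus the second assertion of Theorem 3 holds for $\overline\eta$, with $L$ replaced by $\log(\binom{256r}r/\delta)$ inside the last logarithm. This does not change the order when $S\eta^{7/3}\geq L^2$.

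\vskip0.2cm
{\bf Remark 2.} The cross-validated MDR rule does not attain these bounds. Let $q=1$ and $n=2r$. Let $X_1,\ldots,X_r$ be independent fair bits and $Y=(-1)^{X_1+\ldots+X_r}$. Let $X_{r+1}$ be the bit $(Y+1)/2$ flipped independently with probability $1/4$, and let the other factors vanish. The collection $\{1,\ldots,r\}$ is significant and has error 0, while every other collection has error at least $1/2$.

Let $N\to\infty$ with $N=o(2^r)$ and a fixed number of folds. For the significant collection, all but $o_P(N)$ test observations fall in cells empty of training data, where the prediction is $-1$. So its estimated error tends to 1 in probability, whereas that of $\{r+1,\ldots,2r\}$ tends to $1/2$. Hence MDR fails with probability tending to one. By Theorem 2, for fixed $\varepsilon$ and $\delta$, of order $2^{6r/7}r^{1/7}$ observations suffice.

\vskip0.2cm
Two limitations should be noted. The dependence of $N^*(\eta)$ on $\varepsilon$ is determined here only for $\eta=1$. Also, the results concern orders of magnitude: the constants are not suited to practical use, and the rule of Theorem 2 examines all pairs of collections.

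\begin{thebibliography}{99}

\bibitem{BHK} L.~Beretta, N.~Harms, C.~Koch. Feature selection and junta testing are statistically equivalent. Proc. SODA, 2026; arXiv:2505.04604.

\bibitem{B} A.~Bulinski. Central limit theorem related to MDR-method. arXiv:1301.6609, 2013.

\bibitem{B14} A.~Bulinski. On foundation of the dimensionality reduction method for explanatory variables. J. Math. Sci., 2014, doi:10.1007/s10958-014-1838-7.

\bibitem{B24} A.~Bulinski. Forward selection of relevant factors by means of MDR-EFE method. Mathematics 12 (2024), 831.

\bibitem{BR} A.~Bulinski, A.~Rakitko. Simulation and analytical approach to the identification of significant factors. arXiv:1406.1138, 2014.

\bibitem{CL} T.~Cai, M.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39 (2011), 1012--1041.

\bibitem{CDKS} C.~Canonne, I.~Diakonikolas, D.~Kane, A.~Stewart. Testing conditional independence of discrete distributions. Proc. STOC, 2018; arXiv:1711.11560.

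\bibitem{CJKL} C.~Canonne, A.~Jain, G.~Kamath, J.~Li. The price of tolerance in distribution testing. Proc. COLT, 2022.

\bibitem{DGKPP} I.~Diakonikolas, T.~Gouleakis, D.~Kane, J.~Peebles, E.~Price. Optimal testing of discrete distributions with high probability. Proc. STOC, 2021; arXiv:2009.06540.

\bibitem{JHW} J.~Jiao, Y.~Han, T.~Weissman. Minimax estimation of the $L_1$ distance. IEEE Trans. Inform. Theory 64 (2018), 6672--6706.

\bibitem{LNS} O.~Lepski, A.~Nemirovski, V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113 (1999), 221--253.

\bibitem{OSW} A.~Orlitsky, A.~T.~Suresh, Y.~Wu. Optimal prediction of the number of unseen species. Proc. Natl. Acad. Sci. USA 113 (2016), 13283--13288.

\bibitem{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{Ritch} M.~D.~Ritchie et al. Multifactor-dimensionality reduction reveals high-order interactions among estrogen-metabolism genes in sporadic breast cancer. Amer. J. Hum. Genet. 69 (2001), 138--147.

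\bibitem{Riv} T.~J.~Rivlin. Chebyshev Polynomials, 2nd ed. Wiley, 1990.

\bibitem{VV} G.~Valiant, P.~Valiant. The power of linear estimators. Proc. FOCS, 2011.

\bibitem{VWM} D.~R.~Velez et al. A balanced accuracy function for epistasis modeling in imbalanced datasets using multifactor dimensionality reduction. Genet. Epidemiol. 31 (2007), 306--315.

\bibitem{WY} Y.~Wu, P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. 47 (2019), 857--883.

\end{thebibliography}

\end{document}
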